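# Generalized Wasserstein barycenters of four histograms can all be uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the limits of numerical methods for generalized Wasserstein barycenters. We fix $p\ge4$ directions in the plane, with algebraic coordinates, and take as data $p$ one-dimensional histograms, given exactly. We show that every convex subset of the Hilbert cube defined by a computable list of linear inequalities is a linear image of the set of probability measures having such histograms as projections. It follows that there are four rational histograms with no computable generalized barycenter, and that no algorithm decides whether four histograms are the projections of a common measure. Finally, we consider $p\geq 4$ equally spaced directions and consistent data whose barycenters live in the unit disc. We prove that the best accuracy an algorithm can guarantee lies between $\sin(\pi/2p)$ and $2\pi/(p+1)$.

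## 1. Introduction

The Wasserstein barycenter of Agueh and Carlier [2] averages probability measures defined on a common space. Delon, Gozlan and Saint-Dizier [8] extended it to measures $\nu_1,\dots,\nu_p$ which describe an object through linear maps $P_1,\dots,P_p$, as in tomography. Given positive weights $\lambda_i$ summing to $1$, a generalized barycenter is a solution of

$$\min_{\gamma\in\mathcal P_2(\mathbb R^d)}\mathcal F(\gamma),\qquad \mathcal F(\gamma)=\sum_{i=1}^p\lambda_iW_2^2(\nu_i,P_i\#\gamma).\tag{GWB}$$

They prove that solutions exist. They compute one by linear programming when the data are finitely supported, and they study an iterative scheme when the data are Gaussian. The next case of interest is that of histograms, that is, piecewise constant densities. Can an algorithm, given histograms, return a measure close to one of their generalized barycenters?

One might expect so. The problem is convex, it is easily discretized, and for data with densities the projections of a solution are unique [8, Proposition 3.3]. When the solution itself is unique, as in the classical case [2] or in the presence of a full-dimensional prior [1], a compactness argument gives an algorithm (Remark 2.1). We show that in general there is none, already in the plane.

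Earlier lower bounds for barycenters and for tomography concern running time. Barycenters of discrete measures are NP-hard to compute [4], although polynomial time suffices in fixed dimension [3]. Recognizing the projections of a lattice set in three or more directions is NP-complete [12]. The closest result to ours is the theorem of De Loera and Onn [7], which represents every rational polytope as a three-way transportation polytope. All of these problems are finite, hence solvable. For continuous marginals, Neufeld and Xiang [15] compute multi-marginal plans of nearly optimal cost, which is a weaker requirement than being near an optimal plan.

Impossibility results are known in other settings. Minimizers of finite-dimensional convex problems can be impossible to approximate when the input consists of real numbers known through approximations [5, 13]. The obstruction there is a discontinuity with respect to the input, whereas our input is exact and finite. Wang and Navascués [21] obtain undecidability for marginals of translation-invariant fields, which involve infinitely many random variables. Our unknown is the law of two real random variables.

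Our results concern $p\ge4$ projections of the plane on fixed lines with algebraic directions. Section 2 fixes the conventions. In Section 3, we show that histograms can impose systems of linear functional equations on a planar measure. In Section 4, we deduce an infinite-dimensional counterpart of the theorem of De Loera and Onn, in which polytopes are replaced by convex sets defined by any computable list of inequalities (Theorem 4.1). This gives fixed histograms for which no barycenter is computable, and for which no computable function of $\mathcal F(\gamma)$ tending to zero bounds the distance from $\gamma$ to the barycenters (Corollary 4.2). In Section 5, we take equally spaced directions and consistent data whose barycenters live in the unit disc, and we determine the best attainable accuracy within a factor $4$ (Theorem 5.1). The case $p=3$ remains open.

Several ingredients are classical. These are the switching components and regular polygons of geometric tomography [11], the moment conditions for the Radon transform [14], and the fact that the law of a sum detects comonotonicity [6]. We also use the simulation of computations by linear or periodic constraints [9, 10], and inseparable sets as in the differential equation of Pour-El and Richards [17]. The main work is to make finitely many bins on the line enforce an infinite two-dimensional array of constraints.

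## 2. Background on histograms and computability

Throughout, $\mathbb K\subset\mathbb R$ is a number field, so that arithmetic and comparisons in $\mathbb K$ are exact. We fix $p\ge4$ pairwise non-collinear unit vectors $u_1,\dots,u_p\in\mathbb K^2$ and set $P_i\xi=u_i\cdot\xi$. We write $\mathbb N=\{0,1,\dots\}$ and $\mathbb N^*=\mathbb N\setminus\{0\}$. A function $f$ on $\mathbb R$ is identified with the signed measure $f(t)\,dt$, and $a\#f$ is its image under a map $a$. Relations between densities hold almost everywhere.

A *step function* is a $\mathbb K$-linear combination of indicators of bounded intervals with endpoints in $\mathbb K$. A *histogram* is a probability measure with a step density. We denote by $\mathcal B(\nu)$ the set of solutions of (GWB) for $\nu=(\nu_1,\dots,\nu_p)$. The data are *consistent* if $\min\mathcal F=0$. In that case, whatever the weights,

$$\mathcal B(\nu)=\{\gamma:\ P_i\#\gamma=\nu_i\text{ for all }i\}.$$

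An algorithm is a Turing machine, with no bound on its running time. A *point cloud* is a finitely supported probability measure with rational points and weights. A measure $\gamma$ is *computable* if an algorithm, given $k$, returns a point cloud within $W_1$ distance $1/k$ of $\gamma$. Since $W_1\le W_2$, our lower bounds also hold for $W_2$.

We fix two disjoint recursively enumerable sets $A_0,A_1\subset\mathbb N^*$ which are *inseparable*: no decidable set contains $A_1$ and is disjoint from $A_0$. Such sets exist by a theorem of Kleene (see [18]).

**Remark 2.1.** Suppose that the weights are rational, and that the barycenter is unique and supported in a known ball. Then it is computable. Indeed, $\sqrt{\mathcal F}$ is $1$-Lipschitz for $W_2$. Evaluate it within $\varepsilon$ on an $\varepsilon$-net of the probability measures on the ball, and keep the points within $3\varepsilon$ of the smallest value found. This set contains a point $\varepsilon$-close to the barycenter. By compactness its diameter tends to zero with $\varepsilon$, and one stops when the diameter is small.

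The *generic* choices below avoid finitely many explicit hyperplanes, and the choices of large or small parameters are governed by explicit inequalities. All of them can be made in $\mathbb K$ by an algorithm.

## 3. From functional equations to histograms

### 3.1. Reduction to networks

Let $Z\subset\mathbb K^2$ be finite. An *$i$-line* of $Z$ is a line $\{P_i=c\}$ which meets $Z$; we say that it has direction $i$. Let $\overline Z$ be the set of points lying on a $j$-line of $Z$ for every $j$. Let $Z^{(i)}$ be the set of points lying on a $j$-line of $Z$ for every $j\neq i$. These are finite subsets of $\mathbb K^2$. We call $Z$ *saturated* if $\overline Z=Z$.

**Lemma 3.1.** *Let $Z,Z'$ be finite. For all but finitely many $v\in\ker P_i$, the sets $Z$ and $Z'+v$ have no common $j$-line with $j\ne i$, and*

$$\big(Z\cup(Z'+v)\big)^{(i)}=Z^{(i)}\cup\big(Z'^{(i)}+v\big).$$

*Proof.* Let $X\supset Z$ be the finite set of points lying on two lines of $Z$, and define $X'$ likewise. For all but finitely many $v$, and for all $j\neq i$, no $j$-line of $Z$ meets $X'+v$ and no $j$-line of $Z'+v$ meets $X$.

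A point of the left-hand side lies on $p-1\ge3$ lines of directions different from $i$. Two of them belong to the same set, say $Z$. The point is then in $X$, so all these lines belong to $Z$. The other inclusion is clear. ∎

**Lemma 3.2.** *Let $Z,Z'$ be saturated, let $L,L'$ be $i$-lines of $Z,Z'$, and let $\Omega$ be an open set meeting $L$. There is a copy $Z''\subset\Omega$ of $Z'$, obtained by a translation and a positive dilation sending $L'$ to $L$, such that $Z\cup Z''$ is saturated and $L$ is the only common line of $Z$ and $Z''$.*

*Proof.* Write $L=\{P_i=c\}$. Translate $L'$ onto $L$, and shrink $Z'$ about a point of $L\cap\Omega$. For a small ratio, the copy lies in $\Omega$, and $c$ is the only common element of $P_i(Z^{(i)})$ and $P_i(Z''^{(i)})$. Then apply a small translation given by Lemma 3.1.

A point $z\in\overline{Z\cup Z''}$ belongs to $Z^{(i)}$ or to $Z''^{(i)}$, say to the former. If $P_iz\in P_iZ''$, then $P_iz=c$. So $P_iz\in P_iZ$ in every case, and $z\in\overline Z=Z$. ∎

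**Definition 1.** A *network* is a saturated set $Z$ in which some lines $L$ are *prescribed*: they carry a bounded, compactly supported function $h_L$, called their datum. The other lines are *free*. The *load* of a family $(\gamma_z)_{z\in Z}$ of finite nonnegative measures on $\mathbb R^2$, on an $i$-line $L$, is

$$\sum_{z\in Z\cap L}P_i\#\gamma_z .$$

The family is a *solution* if its load equals $h_L$ on every prescribed line.

By Lemma 3.2, two networks can be *glued* along lines of the same direction. The loads add up on the common line, which we may then prescribe as we wish. There is no other interaction between the two networks.

**Lemma 3.3.** *Consider a network in which every line is prescribed by a step function. For $r>0$ in $\mathbb K$, let $\nu_i$ be the sum, over the $i$-lines $L=\{P_i=c\}$, of the images of $h_L$ under $t\mapsto c+rt$. If $r$ is small enough, the nonnegative measures with projections $\nu_1,\dots,\nu_p$ are exactly*

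$$\gamma=\sum_{z\in Z}(\xi\mapsto z+r\xi)\#\gamma_z,$$

*where $(\gamma_z)$ is a solution of the network.*

*Proof.* Let all data be supported in $[-M,M]$, and consider the strips $\{|P_i-c|\le rM\}$. For small $r$, strips of the same direction are disjoint. Moreover, $p$ strips of distinct directions meet only if their central lines are concurrent, and the common point is then in $Z$.

Hence a measure with projections $\nu_i$ is carried by disjoint cells, one around each $z\in Z$. Its rescaled restrictions to these cells form a solution. The converse is immediate. ∎

Dividing the $\nu_i$ by their common mass gives the *histograms of the network*. If the masses differ, or if a datum is negative somewhere, the network has no solution. In that case we assign to it some fixed inconsistent histograms.

### 3.2. Closing a free line

We need a class slightly larger than step functions. A function $f$, vanishing outside $(0,1]$, is *log-periodic* if $f(t/2)=f(t)$ on $(0,1]$ and $f\mathbf 1_{(1/2,1]}$ is a step function. A *dyadic function* has the form

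$$f(t)=f_0(t)+f_+(t)+f_-(-t),\tag{1}$$

where $f_0$ is a step function and $f_\pm$ are log-periodic. Its moments are sums of geometric series and belong to $\mathbb K$.

A bounded, compactly supported function is *balanced* if its moments of orders $0,\dots,p-2$ vanish. The next lemma prescribes a free line while leaving room for balanced variations of its load.

**Lemma 3.4.** *Let $L$ be a free line of a network, let $f$ be dyadic, and let $M,b$ be positive rationals. One can glue a single point along $L$, and prescribe step functions on the $p$ lines through this point, with the following property. Every solution of the old network whose load on $L$ is $f+\zeta$, with*

$$\zeta\text{ balanced},\qquad |\zeta|\le b\,\mathbf 1_{[-M,M]},$$

*extends to a solution of the new network. If $f$ is a step function, the new point carries a mass at most $C_Mb$, where $C_M$ depends only on $M$ and on the directions.*

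*Proof.* The indicators of $[l,l+1]$, $0\le l\le p-2$, have independent vectors of moments up to order $p-2$. Indeed, a polynomial with zero integral on each of these intervals has $p-1$ roots. So $f$ differs from a step function by a balanced function. After enlarging $M$ and $b$, we may assume that $f$ is a step function.

Let $L$ have direction $i$, and use orthonormal coordinates $(x,y)$ with $x=P_i\xi$. Since $\zeta$ is balanced, it has a primitive $G$ of order $p-1$ supported in $[-M,M]$. Let $\chi$ be the probability density proportional to $(1-y^2)_+^p$. For $j\ne i$, let $D_j=\partial_x+c_j\partial_y$ be the derivative along $\ker P_j$. Set

$$F=\Big(\prod_{j\neq i}D_j\Big)\big[G(x)\chi(y)\big].$$

Then $P_j\#F=0$ for $j\ne i$, and integration in $y$ gives $P_i\#F=\zeta$. Moreover, $F$ is supported in the disc of radius $R=M+1$, and $|F|\le Cb$ for an explicit rational $C$ depending only on $M$ and on the directions.

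On this disc, Archimedes' density $\kappa(\xi)=\pi^{-1}(R^2-|\xi|^2)^{-1/2}$ is at least $1/(\pi R)$, and all its projections equal $\mathbf 1_{[-R,R]}$. Put $c=4RCb$. Prescribe $f+c\mathbf 1_{[-R,R]}$ on $L$, and $c\mathbf 1_{[-R,R]}$ on the other lines through the new point. The nonnegative measure $c\kappa-F$ extends the given solution. The prescribed mass is $2Rc$. ∎

### 3.3. A rigidity lemma

Three directions suffice to confine measures to given curves.

**Lemma 3.5.** *Let $\mathcal J$ be a set of three directions, and let $V$ be a finite planar set with signs $\epsilon_z=\pm1$. Assume that each $j$-line of $V$, $j\in\mathcal J$, contains exactly two points of $V$, that they have opposite signs, and that these pairs form a connected graph. Let $\xi_z$, $z\in V$, be continuous planar curves on a common compact interval such that, for each $j\in\mathcal J$:*

*(a) the functions $P_j\xi_z$ are all strictly increasing, or all strictly decreasing;*

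*(b) $P_j\xi_z=P_j\xi_{z'}$ when $z,z'$ lie on the same $j$-line.*

*Let $w\ge0$ be a bounded function on this interval. Then nonnegative measures $(\gamma_z)$ satisfy*

$$P_j\#\gamma_z+P_j\#\gamma_{z'}=2(P_j\xi_z)\#w\tag{2}$$

*on all these lines if and only if $\gamma_z=\xi_z\#(w+\epsilon_zg)$ for a single function $g$ with $|g|\le w$.*

*Proof.* Sufficiency follows from (b). For necessity, orient the three linear forms so that they increase along the curves. The coefficients of the linear relation between them are nonzero and cannot all have the same sign. After scaling and reordering, the forms are therefore $\ell_1$, $\ell_2$ and $\ell_3=\ell_1+\ell_2$. For a parameter $t$, consider

$$\sum_{z\in V}\int\Big(|\ell_1(\xi-\xi_z(t))|+|\ell_2(\xi-\xi_z(t))|-|\ell_3(\xi-\xi_z(t))|\Big)\,d\gamma_z(\xi).$$

By (b), this sum depends only on the loads (2). By (a), it vanishes for the family $(\xi_z\#w)$, which satisfies (2). So it vanishes for $(\gamma_z)$. Since the integrands are nonnegative, $\gamma_z$-almost every $\xi$ satisfies

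$$\ell_1(\xi-\xi_z(t))\;\ell_2(\xi-\xi_z(t))\ge0\qquad\text{for all rational }t.$$

By (2), almost every $\xi$ also satisfies $\ell_1\xi=\ell_1\xi_z(s)$ for some interior parameter $s$. Letting $t$ tend to $s$ from both sides gives $\ell_2\xi=\ell_2\xi_z(s)$, that is, $\xi=\xi_z(s)$.

Thus $\gamma_z=\xi_z\#\mu_z$ for some $\mu_z\ge0$. As $P_j\xi_z$ is injective, (2) becomes $\mu_z+\mu_{z'}=2w$. Connectedness concludes the proof. ∎

### 3.4. Link between networks and functional equations

A *dyadic map* is a map $a(t)=\int_0^tf$ on $[0,1]$, with $f$ log-periodic. It satisfies $a(t/2)=a(t)/2$. It is *regular* if $f$ is positive on $(0,1]$ or negative on $(0,1]$. A regular map is bi-Lipschitz, and it pushes dyadic functions on $[0,1]$ to dyadic functions. We write $S(t)=t/2$.

**Definition 2.** A *functional system* has finitely many unknown functions $g_k$ on $[0,1]$, subject to bounds $|g_k|\le w_k$ with $w_k$ dyadic. An *expression* is a finite sum of terms $\pm a\#g_k$, where the maps $a$ are regular dyadic maps. The system consists of finitely many equations $E_e(g)=b_e$, $e\geq1$, where $E_e$ is an expression and $b_e$ is a step function. One further expression $E_0(g)$ is called the *output*.

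Let $\mathcal A$ be the $\mathbb K$-linear span of the identity and of the maps occurring in the system. Given dyadic functions $g^\circ_k$ on $[0,1]$, we call a solution $g$ *admissible* if $a\#(g_k-g_k^\circ)$ is balanced for every $k$ and every regular $a\in\mathcal A$.

**Proposition 3.6.** *Given a functional system, functions $g^\circ_k$ and a direction $i$, one can compute a network with step data and a single free line $L$, of direction $i$. One can also compute a step function $\beta$, points $z_k$ of the network, and curves $\xi_k$ whose projections $P_j\xi_k$ are regular dyadic maps, such that:*

1. *for every solution of the network, there is a solution $g$ of the system such that $\gamma_{z_k}=\xi_k\#(w_k+g_k)$ for all $k$, and the load on $L$ is $\beta+E_0(g)$;*
2. *every admissible solution of the system arises in this way.*

*Proof.* **Step 1: a normal form.** Replace each unknown $g$ by a chain $g^1=g,g^2,g^3,\dots$ of unknowns with the same bound, linked by the equations $g^l+g^{l+1}=0$. Extend $g^\circ$ with the same alternating signs. Replace each term $a\#g$ by $a\#g^l$ with $l$ odd, and each term $-a\#g$ by $a\#g^l$ with $l$ even, never using an index twice.

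Each unknown now occurs at most three times, with a plus sign, in distinct expressions. By adding one-term expressions subject to no equation, we arrange that it occurs exactly three times.

**Step 2: one cube for each unknown.** Fix three directions $j_1,j_2,j_3$ different from $i$. Choose $d_l\in\ker P_{j_l}$ with $P_id_l=1$, and choose $\tau\neq0$ in $\ker P_i$. Take a number $c_e$ for each expression and a number $c'$ for each unknown, jointly generic.

Consider an unknown $g$ with bound $w$, which occurs in $E_{e_1},E_{e_2},E_{e_3}$ with maps $a_1,a_2,a_3$. For $\sigma\in\{0,1\}^3$, write $|\sigma|=\sigma_1+\sigma_2+\sigma_3$ and set

$$z_\sigma=c'u_i+\sum_{l=1}^3\sigma_l(c_{e_l}-c')d_l,\qquad \epsilon_\sigma=(-1)^{|\sigma|+1},$$

$$\xi_\sigma(t)=\Lambda't\,\tau+\Lambda t\,u_i+\sum_{l=1}^3\sigma_l\big(a_l(t)-\Lambda t\big)d_l .$$

We have

$$P_iz_\sigma=(1-|\sigma|)c'+\sum_l\sigma_lc_{e_l},\qquad P_i\xi_\sigma(t)=(1-|\sigma|)\Lambda t+\sum_l\sigma_la_l(t).$$

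The three vertices with $|\sigma|=1$ thus have sign $+1$, lie on the lines $\{P_i=c_{e_l}\}$, and satisfy $P_i\xi_\sigma=a_l$. By genericity, the other five lie on none of the lines $\{P_i=c_e\}$. For $\Lambda$ large, all the maps $P_i\xi_\sigma$ are regular. For $\Lambda'$ larger still, all the maps $P_j\xi_\sigma$, $j\ne i$, are regular, and their slopes have the sign of $P_j\tau$.

The numbers $\alpha_l=c_{e_l}-c'$ are generic, so two distinct vertices share a $j_l$-line exactly when they differ only in $\sigma_l$. Hence the cube $Q=\{z_\sigma\}$ satisfies the hypotheses of Lemma 3.5.

We claim that $Q^{(i)}=Q$. Scale the forms $P_{j_l}$ into forms $\ell_l$ with $\ell_1+\ell_2+\ell_3=0$. If the $j_1$-line through $z_\sigma$, the $j_2$-line through $z_{\sigma'}$ and the $j_3$-line through $z_{\sigma''}$ are concurrent, then

$$(\sigma_1'-\sigma_1'')\ell_2(d_1)\alpha_1+(\sigma_2-\sigma_2'')\ell_1(d_2)\alpha_2+(\sigma_3-\sigma_3')\ell_1(d_3)\alpha_3=0.$$

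By genericity the three differences vanish. The common point is then the vertex indexed by $(\sigma'_1,\sigma_2,\sigma_3)$, which proves the claim.

Translate the cubes one after the other along $\ker P_i$, using Lemma 3.1. Their union $Z$ satisfies $Z^{(i)}=Z$, so it is saturated, and distinct cubes share only $i$-lines. Prescribe (2) on the lines of directions $j_1,j_2,j_3$. By Lemma 3.5, the measures on each cube are exactly $\xi_\sigma\#(w+\epsilon_\sigma g)$ with $|g|\le w$.

The load on $\{P_i=c_e\}$ is therefore $E_e(w)+E_e(g)$. For each equation, prescribe $E_e(w)+b_e$ on this line. The solutions of the network now correspond exactly to those of the system. We put $L=\{P_i=c_0\}$.

**Step 3: the other free lines.** The load on any free line is a sum of terms $a\#(w_k\pm g_k)$, with $a\in\mathcal A$ regular. For an admissible $g$, it differs from the dyadic function $\sum a\#(w_k\pm g_k^\circ)$ by a balanced function, whose size and support have known bounds. We close all free lines other than $L$ by Lemma 3.4.

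Properties 1 and 2 now hold with $\beta=E_0(w)$, but $\beta$ and some data are only dyadic. If all the maps are linear and all the bounds are step functions, then $\beta$ and the data are step functions. The proposition is proved in this special case.

**Step 4: removing dyadic data.** Let $f$ be as in (1). Consider two unknowns $g_\pm$, bounded by a large constant on $[0,1]$, with the equations

$$2g_\pm-S\#g_\pm=-2f_\pm\mathbf 1_{(1/2,1]}$$

and the output $g_++(-\mathrm{id})\#g_-$. Since $(S\#g)(t)=2g(2t)$, the only solution is $g_\pm=-f_\pm$. Take it as $g^\circ$. The special case gives, in any direction, a network with step data which has a solution, and whose load on the free line is always $\beta_f-f$ for a fixed step function $\beta_f$.

Glue such a network along each line with a dyadic datum $f$, and replace that datum by $\beta_f$. The constraint on the original measures is unchanged. Finally, glue one along $L$ for $f=E_0(w)$, and leave $L$ free. ∎

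## 4. Universality of the set of barycenters

### 4.1. Statement and consequences

A subset of $[0,1]^{\mathbb N^*}$, or of $[-1,1]^{\mathbb N^*}$, is an *effective convex set* if it is defined in this cube by inequalities

$$c_0+c_1x_1+\dots+c_nx_n\ge0,\qquad c_0,\dots,c_n\in\mathbb Z,\tag{3}$$

which are enumerated by a Turing machine. The list may be infinite, and the set may be empty.

**Theorem 4.1.** *Let $p\ge4$. From a machine describing an effective convex set $K\subset[0,1]^{\mathbb N^*}$, one can compute histograms $\nu_1,\dots,\nu_p$, together with a program listing numbers $\kappa_n>0$ and parallelograms $B_n$, such that*

$$K=\Big\{\big(\kappa_n\gamma(B_n)\big)_{n\ge1}\ :\ \gamma\in\mathcal P_2(\mathbb R^2),\ P_i\#\gamma=\nu_i\text{ for all }i\Big\}.$$

*The $\kappa_n$ belong to $\mathbb K$, and each $B_n$ is bounded by lines $\{P_1=c\}$ and $\{P_2=c\}$ with $c\in\mathbb K$.*

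The proof occupies Sections 4.2 and 4.3. We first draw the consequences.

**Corollary 4.2.** *Let $p\ge4$. There exist consistent histograms $\nu=(\nu_1,\dots,\nu_p)$ with the following properties.*

1. *No algorithm, given $k$, returns a point cloud within $W_1$ distance $1/k$ of the set $\mathcal B(\nu)$. In particular, no generalized barycenter of $\nu$ is computable.*
2. *For every computable function $N:\mathbb N^*\to\mathbb N^*$, there are $k$ and a point cloud $\gamma$ such that $\mathcal F(\gamma)<1/N(k)$ and $W_1(\gamma,\mathcal B(\nu))>1/k$.*

*Moreover, no algorithm decides whether $p$ given histograms are consistent.*

*Proof.* Apply Theorem 4.1 to the nonempty set

$$K=\{x:\ x_n=0\text{ for }n\in A_0,\ \ x_n=1\text{ for }n\in A_1\}.$$

Let $C$ bound the densities of $\nu_1$ and $\nu_2$. A barycenter $\gamma$ gives mass at most $8C\delta$ to the $\delta$-neighborhood of the four lines bounding $B_n$. Hence, for every probability measure $\gamma'$ and every $\delta>0$,

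$$|\gamma(B_n)-\gamma'(B_n)|\le 8C\delta+W_1(\gamma,\gamma')/\delta .$$

With an algorithm as in item 1, we could compute from $n$ a rational number within $1/3$ of $\kappa_n\gamma(B_n)$, for some barycenter $\gamma$ depending on $n$. Comparing this number with $1/2$ would separate $A_0$ from $A_1$. This proves item 1.

Suppose that item 2 fails for some $N$. Given $k$, search through all point clouds and all precisions until the inequalities $W_2^2(\nu_i,P_i\#\gamma)<1/N(k)$ are certified for all $i$. The search ends because the data are consistent. Its result is within $1/k$ of $\mathcal B(\nu)$, which contradicts item 1.

Finally, given any machine, consider the list which contains $-1\ge0$ if the machine halts and is empty otherwise. The resulting histograms are consistent if and only if the machine never halts. ∎

Item 2 excludes, for these fixed data, every Hölder, logarithmic or iterated logarithmic bound on the distance to $\mathcal B(\nu)$ in terms of $\mathcal F$.

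**Remark 4.3.** Take $\mathbb K=\mathbb Q$ and the vectors $(1,0)$, $(0,1)$, $(3/5,\pm4/5)$. The change of variables $(x,y)\mapsto(3x,4y)$ shows that Theorem 4.1 and Corollary 4.2 hold for rational histograms and the four projections $x$, $y$, $x+y$, $x-y$.

### 4.2. Linear constraints on a quadrant

An *array* is a map $\mathbb N^2\to[-1,1]$. A *local system* has finitely many unknown arrays $y_k$ and finitely many constraints of the form

$$\ell(m,n)\ge0\quad\text{for all }(m,n)\in Q.\tag{4}$$

Here $\ell(m,n)$ is a fixed rational affine function of finitely many values $y_k(m+a,n+b)$, with $a,b\in\mathbb N$. The set $Q$ is one of $\mathbb N^2$, $\{0\}\times\mathbb N$, $\mathbb N\times\{0\}$ and $\{(0,0)\}$.

**Lemma 4.4.** *For every effective convex set $K\subset[-1,1]^{\mathbb N^*}$, one can compute a local system with a distinguished array $X$ such that the sequences $(X(0,n))_{n\ge1}$ arising from its solutions are exactly the elements of $K$.*

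*Proof.* We use a deterministic Turing machine with tape cells $0,1,2,\dots$. It starts on cell $1$ of a blank tape, never visits cell $0$, and never halts. Each state is labeled by an instruction acting on two real registers $R$ and $U$, both initially zero. If $n$ is the position of the head, the possible instructions are

$$U\leftarrow x_n,\quad U\leftarrow1,\quad U\leftarrow U/2,\quad U\leftarrow-U,\quad R\leftarrow R+U,\quad R\leftarrow0,$$

together with "do nothing" and "test whether $R\ge0$". Neither $x$ nor the registers influence the run of the machine.

Program the machine to enumerate the inequalities (3). For each of them, it finds $N$ with $2^N\ge\sum_l|c_l|$ and resets $R$. For each $l$, it then adds $|c_l|$ copies of $\operatorname{sign}(c_l)2^{-N}x_l$ to $R$, where $x_0=1$. Finally it performs a test. For every $x\in[-1,1]^{\mathbb N^*}$ the registers stay in $[-1,1]$, and all tests succeed if and only if $x\in K$.

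The content $c(m,n)$ of cell $n$ at time $m$ consists of its letter and, if the head is there, the state. It obeys a finite rule

$$c(m+1,n+1)=\Phi\big(c(m,n),c(m,n+1),c(m,n+2)\big).$$

Introduce an array $y_\sigma\ge0$ for each possible content $\sigma$, with $\sum_\sigma y_\sigma=1$. Impose

$$y_{\rm blank}(m,0)=y_{\rm start}(0,1)=y_{\rm blank}(0,n+2)=1$$

and, for all contents $\sigma,\sigma',\sigma''$,

$$y_{\Phi(\sigma,\sigma',\sigma'')}(m+1,n+1)\ge y_\sigma(m,n)+y_{\sigma'}(m,n+1)+y_{\sigma''}(m,n+2)-2 .$$

The indicators $y_\sigma=\mathbf 1_{\{c=\sigma\}}$ satisfy these constraints. By induction on $m$, they are the only solution.

Next introduce arrays $X,R,U$. Require that $X$ does not depend on $m$, that $R$ and $U$ do not depend on $n$, and that $R(0,0)=U(0,0)=0$. For a content $\sigma$ which includes a state, let $R_\sigma$ and $U_\sigma$ be the values of the registers after its instruction. They are affine functions of $R(m,n)$, $U(m,n)$ and $X(m,n)$. Impose

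$$|R(m+1,n)-R_\sigma|\le3\big(1-y_\sigma(m,n)\big),\qquad |U(m+1,n)-U_\sigma|\le3\big(1-y_\sigma(m,n)\big).$$

If the instruction is a test, impose also $R(m,n)\ge y_\sigma(m,n)-1$.

Where $y_\sigma=0$, these constraints hold automatically. Where $y_\sigma=1$, they execute the instruction with $x_n=X(0,n)$, and they require each test to succeed. ∎

### 4.3. Embedding the quadrant in an interval

We first rewrite a local system as a system of equations. Extend arrays by zero outside $\mathbb N^2$, and put

$$(S_*y)(m,n)=y(m-1,n),\qquad (T_*y)(m,n)=y(m,n-1).$$

Add an array $y_0$ and the equation

$$(\mathrm{Id}-S_*)(\mathrm{Id}-T_*)y_0=\mathbf 1_{\{(0,0)\}},\tag{5}$$

which forces $y_0=1$ on $\mathbb N^2$.

Consider a constraint (4), whose offsets $a,b$ are at most $q$. Replace $y_k(m+a,n+b)$ by $S_*^{q-a}T_*^{q-b}y_k$, and multiply the constant term by $y_0$. This gives a function $\tilde\ell$ with $\tilde\ell(m+q,n+q)=\ell(m,n)$ and $|\tilde\ell|\le C$, for a known positive integer $C$. The indicator $\chi$ of $Q+(q,q)$ is an integer combination of shifts of $y_0$. The constraint holds if and only if $|\tilde\ell-C\chi|\le C$ on $\mathbb N^2$. It is therefore equivalent to the equation

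$$\tilde\ell-C\chi-Cy'=0,\tag{6}$$

where $y'$ is a new unknown array.

We now realize the two shifts by maps of the interval. Let $T$ be the dyadic map with slope $1/2$ on $(1/2,3/4]$ and slope $3/2$ on $(3/4,1]$. It is a homeomorphism of $[0,1]$ which fixes $1/2$ and commutes with $S$. Put $I=(5/8,3/4]$ and

$$\psi_{m,n}(t)=S^mT^nt=2^{-m}\Big(\tfrac12+2^{-n}\big(t-\tfrac12\big)\Big),\qquad t\in I.$$

The intervals $\psi_{m,n}(I)$, $(m,n)\in\mathbb N^2$, form a partition of

$$D=\bigcup_{m\ge0}2^{-m}(1/2,3/4],$$

and $\mathbf 1_D$ is dyadic. Each map $S^aT^b$ is a regular dyadic map which is affine on each of these intervals.

Fix a balanced step function $\omega$, equal to $\pm1$ on $I$ and to $0$ elsewhere. Prouhet's construction gives one: divide $I$ into $2^{p-1}$ equal parts and use the Thue–Morse signs. This function is an iterated difference of order $p-1$ of an indicator, so it is balanced.

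For $|g|\le\mathbf 1_D$ and $t\in I$, define an array by

$$g^t(m,n)=\omega(t)\,g(\psi_{m,n}(t)).$$

Both $S$ and $T$ send $D$ into itself and have slope $1/2$ on $D$. Hence $\frac12S\#g$ and $\frac12T\#g$ vanish outside $D$, and their arrays are $S_*g^t$ and $T_*g^t$.

In (5) and (6), replace each array by an unknown function bounded by $\mathbf 1_D$. Replace $S_*$ and $T_*$ by $\frac12S\#$ and $\frac12T\#$, replace $\mathbf 1_{\{(0,0)\}}$ by $\omega$, and clear denominators. We obtain a functional system with two properties.

**(A)** If $(g_k)$ is a solution, then the arrays $(g_k^t)$ solve the local system for almost every $t\in I$.

**(B)** If $(y_k)$ solves the local system, and is completed by the auxiliary arrays of (5) and (6), then $g_k(\psi_{m,n}(t))=y_k(m,n)\omega(t)$ defines a solution. It is admissible for $g^\circ=0$, because $\omega$ is balanced and every map of $\mathcal A$ is affine on each $\psi_{m,n}(I)$.

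*Proof of Theorem 4.1.* Apply Lemma 4.4 to $2K-1=\{(2x_n-1)_n:x\in K\}$, and form the functional system above. Let $g$ be the unknown corresponding to $X$, and take it as the output. Apply Proposition 3.6 with $g^\circ=0$, and close the free line by Lemma 3.4. Let $\nu$ be the histograms of this network.

Let $z$ and $\xi$ be the point and the curve attached to $g$. Choose an interval $I^+\subset I$ with rational endpoints on which $\omega=1$, and define

$$B'_n=\big\{v\in\mathbb R^2:\ P_jv\in P_j\xi(\psi_{0,n}(I^+))\text{ for }j=1,2\big\},\qquad B_n=z+rB_n'.$$

For $r$ small, uniformly in $n$, the only cell of Lemma 3.3 which meets $B_n$ is the one around $z$. Let $m_0$ be the mass used to normalize the histograms. Every $\gamma$ with projections $\nu_i$ satisfies

$$m_0\,\gamma(B_n)=\gamma_z(B_n')=2^{-n}\int_{I^+}\big(1+g^t(0,n)\big)\,dt .$$

Set $\kappa_n=2^{n-1}m_0/|I^+|$. Then $(\kappa_n\gamma(B_n))_n$ is the average over $t\in I^+$ of the sequences $\big((1+g^t(0,n))/2\big)_n$. These belong to $K$ by (A), and averaging preserves the inequalities (3). Conversely, every element of $K$ is attained, by (B), Proposition 3.6 and Lemma 3.4. ∎

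## 5. The best accuracy for equally spaced directions

Corollary 4.2 does not exclude an algorithm with a small fixed error. We now show that the undecidable information can govern the position of almost all the mass.

Put $\varphi=\pi/p$, $u_i=(\cos i\varphi,\sin i\varphi)$ and $\mathbb K=\mathbb Q(\cos(\varphi/2))$. This field contains $\sin(\varphi/2)=\cos((p-1)\varphi/2)$. Let $\mathcal D_p$ be the set of consistent $p$-tuples of histograms all of whose barycenters are supported in the closed unit disc.

**Theorem 5.1.** *Let $p\ge4$.*

1. *If $\varepsilon<\sin(\pi/2p)$, no algorithm returns, for every $\nu\in\mathcal D_p$, a point cloud within $W_1$ distance $\varepsilon$ of the set $\mathcal B(\nu)$.*
2. *There is an algorithm which returns, for every $\nu\in\mathcal D_p$, a point cloud within $W_2$ distance $2\pi/(p+1)$ of every element of $\mathcal B(\nu)$. It uses only the moments of order at most $p-1$ of the data.*

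The ratio of the two bounds is less than $4$. For four directions, no algorithm guarantees an error of $0.38$, while the Dirac mass at the origin always has error at most $1$.

### 5.1. The lower bound

We build a network on a regular $2p$-gon, and we let a second network of very small mass decide which alternate vertices carry the measure. Choose rationals $0<\rho<1$ and $0<\delta\le1/12$ such that

$$\varepsilon+25\delta<\rho\sin(\varphi/2).\tag{7}$$

**Step 1: the polygon.** We measure angles from $u_2$ and use the corresponding orthonormal coordinates. Thus $u_1,u_2,u_3,u_4$ have angles $-\varphi,0,\varphi,2\varphi$. Let $V$ consist of the $2p$ points $\rho(\cos\theta,\sin\theta)$, where $\theta$ is an odd multiple of $\varphi/2$.

Let $z_\pm$ be the vertices with angles $2\varphi\pm\varphi/2$. They lie on a $4$-line $L_*$. Give alternating signs to the vertices, with $\epsilon_{z_+}=1$. Every line of $V$ contains exactly two vertices, of opposite signs. The directions $1,2,3$ give a connected graph, since the reflections in $u_1$ and $u_2$ compose to a rotation by $2\varphi$.

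We need vectors $v_z\in\mathbb K^2$ such that

$$P_jv_z=P_jv_{z'}\ \text{ on each $j$-line, } j\le3,\qquad P_4v_{z_-}=0,\qquad P_4v_{z_+}=1.\tag{8}$$

Start from

$$v_z=\Big(\frac{\cos2\varphi}{\cos\varphi}\cos2\theta,\ 2\cos\varphi\,\sin2\theta\Big).$$

Then $P_1v_z=\cos2(\theta+\varphi)$ and $P_3v_z=\cos2(\theta-\varphi)$, while $P_2v_z$ is a multiple of $\cos2\theta$. So $P_jv_z$ is a function of $P_jz$ for $j\le3$. On the other hand,

$$P_4(v_{z_+}-v_{z_-})=-8\sin^4\varphi\,(1+2\cos2\varphi)\neq0 .$$

Subtracting $v_{z_-}$ from all the vectors and rescaling gives (8).

**Step 2: the curves.** Choose $\tau\in\mathbb K^2$ with $P_4\tau=1$ and $P_j\tau\ne0$ for all $j$. Let $J=(3/4,3/4+\delta]$, and let $\eta>0$ be a small rational number. We define a continuous piecewise affine function $s$ on $\overline I\cup J$.

On $\overline I$, put $s=H-\mathrm{id}$, where $H$ is the inverse of $t\mapsto t-\eta\int_{5/8}^t\omega$. The map $H$ is an increasing homeomorphism of $\overline I$ with finitely many fixed points, and

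$$H\#\mathbf 1_I=\mathbf 1_I-\eta\omega,\qquad |s|+|s'|=O(\eta)\ \text{ on }I.\tag{9}$$

On $J$, take for $s$ a rational piecewise affine function, independent of $\eta$, which vanishes at both ends and has at least $p-1$ distinct slopes. Set

$$\xi_z(t)=t\tau+s(t)v_z.$$

We take $\eta$ and the slopes on $J$ so small that every slope of $P_j\xi_z$ lies between $\frac12P_j\tau$ and $\frac32P_j\tau$.

Consider the saturated set $\overline V$, which has the same lines as $V$. Prescribe (2) in the directions $1,2,3$, with $w=1$. We claim that the points of $\overline V\setminus V$ carry no mass. The sides of the polygon are the extreme lines of $V$, so these points lie in the polygon and satisfy $|z|<\rho$. Now $|z|^2$ is a linear combination of $(P_1z)^2$, $(P_2z)^2$ and $(P_3z)^2$. Therefore

$$\sum_{z\in\overline V}(\rho^2-|z|^2)\,\gamma_z(\mathbb R^2)$$

is determined by the data. It vanishes for the family $(\xi_z\#1)_{z\in V}$, which proves the claim.

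By (8) and Lemma 3.5, the solutions are exactly $\gamma_z=\xi_z\#(1+\epsilon_zg)$, $z\in V$, with $|g|\le1$ on $I\cup J$. Let $L$ be a $j$-line with $j\ge4$, joining a positive vertex $z$ to a negative vertex $z'$. Its load is $f_L+\zeta_L(g)$, where $f_L$ is a step function and

$$\zeta_L(g)=(P_j\xi_z)\#g-(P_j\xi_{z'})\#g .$$

In particular, $\zeta_{L_*}(g)=(\mathrm{id}+s)\#g-g$. The map $\mathrm{id}+s$ preserves both $I$ and $J$.

**Step 3: a large variation with small balanced loads.** The functions $t^as(t)^b$, with $a,b\in\mathbb N$ and $a+b\le p-2$, are linearly independent on $J$. Indeed, a polynomial of degree at most $p-2$ which vanishes on $p-1$ distinct lines is zero. Their Gram matrix on $J$ does not depend on $\eta$. Hence, by (9), there is a function $h$, equal to $1$ on $I$ and uniformly $O(\eta)$ on $J$, such that

$$\int_{I\cup J}t^as(t)^bh(t)\,dt=0\qquad\text{for }b\ge1,\ a+b\le p-2 .$$

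For small $\eta$ we have $|h|\le1$. The moments of $\zeta_L(h)$ up to order $p-2$ are linear combinations of these integrals, so $\zeta_L(h)$ is balanced.

Since $s$ vanishes at the ends of $I$, the two images of $\mathbf 1_I$ in $\zeta_L(h)$ live on the same interval. Both have density $|P_j\tau|^{-1}+O(\eta)$ there. It follows that

$$|\zeta_L(h)|\le C\eta\,\mathbf 1_{[-C,C]},$$

where the integer $C$ does not depend on $\eta$. By (9), we can also write

$$\zeta_{L_*}(h)=-\eta(\omega+\zeta_*),\qquad \zeta_*\text{ balanced},\quad|\zeta_*|\le C\,\mathbf 1_J.\tag{10}$$

We close every free line other than $L_*$ by Lemma 3.4, with $f=f_L$ and $b=C\eta$, placing the new points in the open unit disc. Their total mass is $O(\eta)$. The constants so far depend only on $p$ and $\varepsilon$, so they can be built into the reduction.

**Step 4: the control network.** For $k\in\mathbb N^*$, consider the nonempty effective convex set

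$$K_k=\{x\in[-1,1]^{\mathbb N^*}:\ x_1=-1\text{ if }k\in A_0,\ \ x_1=1\text{ if }k\in A_1\}.$$

To the local system of Lemma 4.4, add an array $Y$ with $Y(0,0)=X(0,1)$ and $Y(m+1,n)=Y(m,n+1)=0$. Form the functional system of Section 4.3, and let $g_Y$ be the unknown corresponding to $Y$. Add an unknown $g'$, bounded by $C\mathbf 1_J$ and occurring in no equation. Take $g_Y+g'$ as the output.

Since $\delta\le1/12$, we have $T(J)\subset I$, so all maps of $\mathcal A$ are affine on $J$. The solutions in (B) therefore remain admissible when completed by any balanced $g'$ satisfying its bound.

Proposition 3.6, with $i=4$ and $g^\circ=0$, gives a network which does not depend on $\eta$. The total mass of its solutions is fixed by its data in direction $1$. Multiply all its data by $\eta$, glue it along $L_*$ inside the open unit disc, and prescribe $f_{L_*}+\eta\beta$ on $L_*$. The constraint on this line reads

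$$(\mathrm{id}+s)\#g-g+\eta(g_Y+g')=0.\tag{11}$$

Now choose $\eta$ so small that the points outside $V$ carry a total mass at most $p\delta$. Then choose $r$ so small that the cells of Lemma 3.3 lie in the unit disc and have diameter at most $\delta$. Let $\nu^k$ be the histograms of the network. They are computable from $k$.

These data are consistent. Indeed, take $x\in K_k$, the corresponding solution from (B), and

$$g=x_1h,\qquad g_Y=x_1\omega,\qquad g'=x_1\zeta_* .$$

Equation (11) holds by (10). Proposition 3.6 and Lemma 3.4 provide the remaining measures. Thus $\nu^k\in\mathcal D_p$ for every $k$.

**Step 5: conclusion.** Let $k\in A_0\cup A_1$, and let $x_1=\pm1$ be the value imposed by $K_k$. By (A), every solution has $g_Y=x_1\omega$. Restricting (11) to $I$ and using (9), we find that $(g-x_1)\mathbf 1_I$ is invariant under $H$.

Its primitive $G$ is continuous and satisfies $G\circ H=G$. Between two consecutive fixed points of $H$, all forward orbits converge to the same endpoint, so $G$ is constant there. Hence $g=x_1$ on $I$.

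The parameters in $I$ thus put mass $2|I|=1/4$ at each of the $p$ vertices of sign $x_1$, and no mass at the others. The parameters in $J$ contribute a total mass $2p\delta$, and the rest of the network contributes at most $p\delta$. After normalization, these last two contributions have mass at most $12\delta$. Let $\mu_{\pm1}$ be the uniform probability measure on the vertices of sign $\pm1$. We obtain

$$W_1(\gamma,\mu_{x_1})\le25\delta\qquad\text{for every }\gamma\in\mathcal B(\nu^k).$$

On the other hand, $W_1(\mu_1,\mu_{-1})\ge2\rho\sin(\varphi/2)$, which is the distance between the two supports.

Suppose that an algorithm as in item 1 exists, and let $\hat\gamma_k$ be its output on $\nu^k$. By (7), the distance $W_1(\hat\gamma_k,\mu_1)$ is below $\rho\sin(\varphi/2)$ for $k\in A_1$ and above it for $k\in A_0$, with a margin independent of $k$. Computing this distance to a fixed precision would separate $A_0$ from $A_1$, a contradiction. ∎

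### 5.2. The upper bound

We use a positive polynomial kernel on the sphere, as in the classical proof of Jackson's theorem by Newman and Shapiro [16].

Let $\gamma\in\mathcal B(\nu)$. For $l\le p-1$, the polynomials $(P_i\xi)^l$ span the homogeneous polynomials of degree $l$, by a Vandermonde determinant. So the moments of $\gamma$ up to degree $p-1$ can be computed from those of the data.

Lift $\gamma$ to the probability measure $\sigma$ on the unit sphere of $\mathbb R^3$ which is symmetric in the third coordinate and projects onto $\gamma$. Odd powers of the third coordinate integrate to zero, and its square is $1-|\xi|^2$. Hence the moments of $\sigma$ up to degree $p-1$ are known as well.

Put $m=\lfloor(p+1)/2\rfloor$. Let $\cos\theta_m$ be the largest zero of the Legendre polynomial $\mathsf L_m$, with $0<\theta_m<\pi$. Bruns' inequality [19, Theorem 6.21.2] gives

$$\theta_m\le\frac{2\pi}{2m+1}\le\frac{2\pi}{p+1}.$$

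The polynomial $q(t)=c\,\big(\mathsf L_m(t)/(t-\cos\theta_m)\big)^2$ has degree $2m-2\le p-1$. Choose $c>0$ so that $q(x\cdot y)\,dy$ is a probability measure on the sphere for each unit vector $x$. By orthogonality, $\int_{-1}^1(t-\cos\theta_m)q(t)\,dt=0$. Since $x\cdot y$ is uniform on $[-1,1]$ when $y$ is uniform on the sphere, we get

$$\iint|x-y|^2\,q(x\cdot y)\,d\sigma(x)\,dy=2-2\cos\theta_m<\theta_m^2 .$$

The second marginal of this coupling has the density $y\mapsto\int q(x\cdot y)\,d\sigma(x)$. This is a polynomial which is computable from the data and does not depend on the choice of $\gamma$. The projection of this marginal on the disc is within $W_2$ distance $2\sin(\theta_m/2)<2\pi/(p+1)$ of every barycenter. A fine enough discretization gives the required point cloud. ∎

### 5.3. Discussion

The histograms constructed here are very special, and our lower bounds say nothing about generic data. They concern the distance to the set of barycenters. They do not prevent the computation of measures with a nearly optimal value of $\mathcal F$, and Corollary 4.2 shows how far apart these two tasks are.

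For two distinct directions in the plane, all data are consistent, and the independent coupling is an explicit barycenter. We have not settled the case of three directions. Our construction needs three directions for Lemma 3.5 and a fourth to carry the equations. For $p=3$, consistency amounts, after rescaling, to the joint mixability of three distributions [20], and we do not know whether it is decidable for histograms.
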